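\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Trial}{\mathsf{Trial}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constrained Online Two-stage Stochastic Optimization:\\ Optimal Regret from Sampled Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online two-stage stochastic optimization with $m$ long-term constraints over $T$ periods whose distributions are unknown and non-stationary. Jiang (2023) obtained regret $\tilde O(\sqrt{T\log m})+O(W_T)$ from complete predictions of the distributions, where $W_T$ is their total Wasserstein error, and asked how many samples of the predictions are needed for the same regret. We answer this question. With $n$ samples per period, our algorithm has expected regret and constraint violation
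\[
O\Big(\sqrt{T\log(m+1)/\beta}+W_T/\beta+G\sqrt{F(F+D)\,T/n}\Big).
\]
Here $\beta$ is the smallest per-period budget, $F$ and $G$ are the diameter and the Lipschitz constant of the first stage, and $D$ is the path length of an optimal sequence of first-stage decisions. The algorithm knows neither $W_T$ nor $D$, and we prove a matching lower bound for each term. Consequently, $\Theta(T)$ samples per period are necessary and sufficient in general, and $\Theta(S)$ when the horizon consists of $S$ stationary pieces. We also show that the violation can be removed when a bound on $W_T$ is known, and cannot be removed otherwise.
\end{abstract}

\section{Introduction}

Two-stage stochastic optimization describes a decision maker who must commit before an uncertainty is resolved and who can take a recourse action afterwards. In the online version of Jiang (2023), this happens in each of $T$ periods, and the periods are linked by $m$ long-term constraints. For example, a retailer stocks a warehouse every morning, observes the demand of the day, and then ships to its stores, subject to shipping capacities that must last for the whole season.

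If the distributions $P_t$ of the periods are arbitrary and unknown, sublinear regret is impossible. Theorem 5 of Jiang (2023) shows that predictions $\hat P_t$ remove this obstacle. Its algorithm has regret and cumulative constraint violation $\tilde O(\sqrt{T\log m})+O(W_T)$, where $W_T$ is the total Wasserstein distance between the predictions and the truth. That algorithm needs every $\hat P_t$ in full, because it solves the predicted $T$-period stochastic program to obtain consumption targets. The paper leaves open how many \emph{samples} from each $\hat P_t$ give the same regret.

Using empirical distributions as predictions does not settle the question. Their Wasserstein error can be a constant in every period when $n$ is small, and its rate of decay in $n$ deteriorates with the dimension of the data. Nor is the question settled by the single-sample results for online allocation, where every decision is made after the uncertainty is revealed. A first-stage decision has to be learned, and its estimation error also distorts the division of the budget over time.

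\subsection{Our Approach and Results}

Our main result, Theorem~\ref{thm:main}, strengthens Theorem 5 of Jiang (2023) by replacing complete predictions with any number $n\ge1$ of samples per period. The regret and the violation are bounded by an explicit constant times
\begin{equation}\label{eq:rate}
\sqrt{\frac{T\ln(m+1)}{\beta}}+\frac{W_T}{\beta}+G\sqrt{\frac{F(F+D)\,T}{n}} .
\end{equation}
There is no hidden logarithm, no explicit dependence on dimension, and no density or non-degeneracy condition. Theorem~\ref{thm:lower} shows that each term is needed. The lower bounds match the last two terms, and they match the first term when $\beta$ is a constant or $m\ge\beta^{-2}$. Treating $m,\beta,F,G$ as constants, we obtain the following answer to the open question.
\begin{itemize}
\item In general, regret $O(\sqrt T+W_T)$ requires $n=\Theta(T)$ samples per period, and this many suffice.
\item If the horizon consists of $S$ stationary pieces with unknown endpoints, the right number is $n=\Theta(S)$.
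\item If the optimal first-stage decisions have bounded path length, one sample per period suffices, however much the distributions vary.
\end{itemize}
With complete predictions the last term of \eqref{eq:rate} disappears. We then recover the earlier guarantee, with the factor $1/\beta$ of its Hedge step reduced to $1/\sqrt\beta$. Theorem~\ref{thm:feas} further replaces asymptotic feasibility by exact feasibility when a bound on $W_T$ is known, and shows that such knowledge is necessary.

There are two difficulties. The first is overfitting. Decisions and targets fitted to the samples look better than they are, and a price that tracks these targets becomes correlated with their errors. Our \emph{Paired Adversarial Learning} (PAL) algorithm therefore pairs the periods at random. Before the horizon starts, it trains a primal-dual method on the samples of one member of each pair. The first-stage decision and the target of the other member record what the method would have done on that member instead. Symmetry transfers the training guarantee to these records, and the records are conditionally independent, so they can be tracked. All first-stage decisions are thus fixed in advance, and only the second stage adapts.

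The second difficulty is that prices must be trained in random order, whereas first-stage decisions are similar for periods that are adjacent in time. We resolve it with a learner whose dynamic regret has the optimal dependence on the path length, with no logarithmic loss, in whatever order the periods are visited (Lemma~\ref{lem:tree}).

\subsection{Other Related Literature}

The closest works are Jiang (2023) and its follow-up by Hu et al.\ (2024), which both assume complete predictions. Tracking predicted consumption with a dual method is due to Jiang et al.\ (2020), and Stradi et al.\ (2025) study the case in which a spending plan is given.

Sample access has been studied for allocation problems without a first stage. Balseiro et al.\ (2023) obtain regret $\tilde O(\sqrt T+W_T)$ for one resource from one sample per period, using a leave-one-out coupling. Ghuge et al.\ (2025) give a single-sample $(1-\epsilon)$-approximation for many resources with large budgets, using a random partition of the sample. Faw et al.\ (2026) derive sample-based algorithms from random-order algorithms. Our planning phase shares these last two ideas. Feng et al.\ (2026) and Xu et al.\ (2026) obtain polylogarithmic regret under structural assumptions on the distributions. Our contribution concerns the two-stage problem, where the number of samples needed behaves differently.

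We use several known tools. Experts algorithms were applied to random-order allocation by Agrawal and Devanur (2015) and Gupta and Molinaro (2016). Our price update is the Prod algorithm of Cesa-Bianchi et al.\ (2007). The pairing combines symmetrization with online-to-batch conversion (Cesa-Bianchi et al.\ 2004) and cross-fitting (Chernozhukov et al.\ 2018). For chronological order, the rate in Lemma~\ref{lem:tree} is due to Zhang et al.\ (2018), whose aggregation step we reuse. Summing learners over a dyadic tree appears in Gaillard and Gerchinovitz (2015), Zhang et al.\ (2023) and Liautaud et al.\ (2025). We combine it with the potential method of McMahan and Orabona (2014) and the projection reduction of Cutkosky and Orabona (2018). The lower bounds adapt standard constructions, including the blocks of Besbes et al.\ (2015) and the two scenarios of Jiang et al.\ (2020).

\subsection{Road Map}

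Section~\ref{sec:model} defines the model and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:alg} presents the algorithm and proves the main theorem. Section~\ref{sec:feas} treats exact feasibility. The appendices contain extensions, the two learning subroutines, and the remaining proofs.

\section{Problem Formulation}\label{sec:model}

Each period $t\in[T]$ has three steps.
\begin{enumerate}
\item We choose a first-stage decision $c_t\in\C\subset\mathbb R^d$.
\item A type $\theta_t$ is drawn from an unknown distribution $P_t$, independently of the past, and is revealed.
\item We choose $x_t\in\K(\theta_t,c_t)$, pay $q_{\theta_t}(c_t,x_t)=p(c_t)+f_{\theta_t}(x_t)$, and consume $g_{\theta_t}(c_t,x_t)\in\mathbb R^m$.
\end{enumerate}
We write $q_t$ and $g_t$ for the realized cost and consumption, and $\ALG=\sum_tq_t$. The long-term constraints are $\sum_tg_{t,i}\le\beta_iT$ with $\beta_i\in(0,1)$. Let $\beta=\min_i\beta_i$. After multiplying coordinate $i$ of $g$ by $\beta/\beta_i\le1$, we may assume that every $\beta_i$ equals $\beta$. We take $T$ even.\footnote{For odd $T$, take the null action in the last period. Dropping that period from a feasible plan and scaling the rest by $(T-1)/T$ shows that this adds at most $2$ to the bound of Theorem~\ref{thm:main}.}

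Let $\mu=4/\beta$ and $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\mu\}$. For a price $\lambda\in\Lambda$, define
\begin{equation}\label{eq:L}
L(c,\lambda,\theta)=\min_{x\in\K(\theta,c)}\big\{q_\theta(c,x)+\ip{\lambda}{g_\theta(c,x)}\big\}.
\end{equation}

\begin{assumption}\label{as:main}
The following hold for every type $\theta$.
\begin{itemize}
\item[a.] (convexity) $\C$ is compact and convex with Euclidean diameter at most $F$. Each $\K(\theta,c)$ is nonempty, and $Z_\theta=\{(c,x):c\in\C,\ x\in\K(\theta,c)\}$ is compact and convex. The functions $p$, $f_\theta$ and the coordinates of $g_\theta$ are continuous and convex.
\item[b.] (boundedness) On $Z_\theta$ we have $|q_\theta|\le1$ and $g_\theta\in[0,1]^m$. The null action $(0,0)$ lies in $Z_\theta$ and has zero cost and zero consumption.
\item[c.] (gradients) For $\lambda\in\Lambda$, the function $L(\cdot,\lambda,\theta)$ has a subgradient of Euclidean norm at most $G$ at every point of $\C$.
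\end{itemize}
\end{assumption}

Up to the scaling of costs, conditions a and b cover the model of Jiang (2023), and $G$ plays the role of the gradient bound in Theorem 1 of that paper. The function $L(\cdot,\lambda,\theta)$ is convex, being a partial minimum of a convex function. Minimizers and subgradients are chosen by fixed measurable rules.

\paragraph{Benchmark.}
A \emph{plan} consists of a sequence $u=(u_1,\dots,u_T)\in\C^T$ and rules $x^*_t(\theta)\in\K(\theta,u_t)$. Its expected cost and consumption in period $t$ are
\[
q_t^*=\E_{\theta\sim P_t}\,q_\theta(u_t,x^*_t(\theta)),\qquad g_t^*=\E_{\theta\sim P_t}\,g_\theta(u_t,x^*_t(\theta)).
\]
The plan is feasible if $\sum_tg_t^*\le\beta T\one$. Let $\OPT(u)$ be the infimum of $\sum_tq_t^*$ over feasible plans with first stage $u$, or $+\infty$ if there are none. Let $\OPT=\inf_u\OPT(u)$. By Jensen's inequality, this is the relaxation used by Jiang (2023). The \emph{path length} of $u$ is $D(u)=\sum_{t<T}\|u_{t+1}-u_t\|_2$.

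For $y\in\mathbb R^m$ let $\Psi(y)=\max\{0,y_1,\dots,y_m\}$. This function is monotone, subadditive and positively homogeneous. We measure a policy by
\[
V=\frac1\beta\,\Psi\Big(\sum_tg_t-\beta T\one\Big),\qquad \Reg=\E[\ALG]-\OPT,\qquad \Loss=\Reg+2\,\E[V].
\]
In the original units, $\frac1T\sum_tg_{t,i}-\beta_i\le\beta_iV/T$ for every $i$.

\begin{lemma}\label{lem:bench}
Every plan, feasible or not, satisfies $\sum_tq_t^*+\beta^{-1}\Psi(\sum_tg_t^*-\beta T\one)\ge\OPT$. Every online policy satisfies $\Reg\ge-\E[V]$, and hence $\max\{\Reg,\E[V]\}\le\Loss$.
\end{lemma}

Thus a bound on $\Loss$ bounds the regret and the violation separately. It also bounds the regret against the optimal feasible online policy that knows $(P_t)$, because that policy costs at least $\OPT$.

\paragraph{Sampled predictions.}
Before period $1$ we receive, for each $t$, a list $\Theta_t=(\hat\theta_{t,1},\dots,\hat\theta_{t,n})$ of draws from an unknown distribution $\hat P_t$. All samples and all types are mutually independent. We write $n=\infty$ for the case in which the $\hat P_t$ themselves are given.

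Let $\operatorname{dist}(\theta,\theta')\le2$ be the supremum over $c\in\C$ of the $\ell_\infty$ Hausdorff distance between the outcome set $\{(q_\theta(c,x),g_\theta(c,x)):x\in\K(\theta,c)\}$ and the corresponding set for $\theta'$. If the two types have the same feasible sets, this is at most the distance $\|(f_\theta,g_\theta)-(f_{\theta'},g_{\theta'})\|_\infty$ of Jiang (2023). Otherwise it also accounts for the change in the feasible sets, as any such error measure must. Let $w_t$ be the infimum of $\E[\operatorname{dist}(\theta,\theta')]$ over couplings of $P_t$ and $\hat P_t$, and let $W_T=\sum_tw_t$.

Write $L_t(c,\lambda)$ and $\hat L_t(c,\lambda)$ for the expectations of \eqref{eq:L} under $P_t$ and $\hat P_t$. Since \eqref{eq:L} minimizes the linear form $(1,\lambda)$ over the outcome set,
\begin{equation}\label{eq:shift}
|L_t(c,\lambda)-\hat L_t(c,\lambda)|\le(1+\mu)\,w_t\qquad\text{for all }c\in\C,\ \lambda\in\Lambda .
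\end{equation}

\section{Lower Bounds with Sampled Predictions}\label{sec:lower}

We begin with what no policy can avoid. The three parts below correspond to learning the first stage, random fluctuations in consumption, and prediction error.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $0<\beta\le1/3$. For every randomized online policy there are instances satisfying Assumption~\ref{as:main} with the following properties.
\begin{itemize}
\item[(a)] For any $F,G>0$, $n<\infty$ and $S\in[T]$, there is an instance with $W_T=0$ in which $P_t$ is constant on each of $S$ intervals and
\[
\Reg\ge\tfrac1{70}\min\big\{T,\ GF\sqrt{ST/n}\big\}.
\]
\item[(b)] Let $k=\lfloor\min\{\sqrt m,1/(2\beta)\}\rfloor$. For every large enough multiple $T$ of $k$, there is an instance with $\C=\{0\}$ and $W_T=0$ on which $\Loss\ge c_0\sqrt{kT\ln(m+1)}$, where $c_0>0$ is an absolute constant.
\item[(c)] For $0<W\le\beta T/2$, there is an instance with $\C=\{0\}$ and $W_T\le W$ on which $\Loss\ge W/(8\beta)$.
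\end{itemize}
Parts (b) and (c) hold even for $n=\infty$. Parts (a) and (c) also hold when $\OPT$ is replaced by the cost of the optimal online policy that knows $(P_t)$.
\end{theorem}

In part (b) we always have $k\ge1$, and $k\ge1/(4\beta)$ when $m\ge\beta^{-2}$.

\section{Online Algorithm with Sampled Predictions}\label{sec:alg}

Throughout this section we use
\[
K=\frac T2,\qquad \ell=\ln(m+1),\qquad \eta=\sqrt{\frac{\ell}{\beta T}},\qquad \gamma=\frac{1-\eta}{1+\eta},\qquad
\Delta=\frac{\mu\ell}{\eta}=\mu\eta\beta T=4\sqrt{\frac{T\ell}{\beta}}.
\]
Following the framework of Jiang (2023), we use one adversarial learner for the first stage and one for the prices. Both are analyzed in Appendix~\ref{app:learn}.

\paragraph{The first-stage learner.}
$\ALG_1$ is deterministic. In round $r$ it is shown a label $\tau_r\in[T]$, plays $c^r\in\C$, and receives a function $\phi_r=L(\cdot,\lambda,\theta)$ for some $\lambda\in\Lambda$ and some $\theta$. The labels arrive in arbitrary order, and each appears at most $n$ times. We say that $\ALG_1$ has regret $R(\cdot)\ge0$ if, on every such input,
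\begin{equation}\label{eq:R}
\sum_r\big(\phi_r(c^r)-\phi_r(u_{\tau_r})\big)\le R(u)\qquad\text{for all }u\in\C^T.
\end{equation}

\begin{lemma}\label{lem:tree}
There is a learner $\ALG_1$ with regret $R(u)=66\,G\sqrt{nTF(F+D(u))}$.
\end{lemma}

\paragraph{The price learner.}
$\ALG_2$ keeps weights $\omega_1,\dots,\omega_m$, initially equal to $1$, and posts the price $\lambda\in\Lambda$ with coordinates $\mu\omega_i/(1+\sum_j\omega_j)$. It then receives a consumption $a\in[0,1]^m$ and a target $b\in[0,1]^m$, and multiplies each $\omega_i$ by $1+\eta(a_i-b_i)$.

\begin{lemma}\label{lem:prod}
Let $\eta\le1/2$. For every finite input sequence $(a_k,b_k)$, the prices $\lambda_k$ of $\ALG_2$ satisfy
\[
\mu\,\Psi\Big(\gamma\sum_ka_k-\sum_kb_k\Big)\le\sum_k\ip{\lambda_k}{a_k-b_k}+\Delta .
\]
\end{lemma}

\paragraph{Trials.}
The procedure $\Trial(\Sigma,\nu,t)$ starts $\ALG_1$ from a state $\Sigma$ and runs it on the samples of period $t$ at a fixed price $\nu\in\Lambda$. For $j=1,\dots,n$, it shows the label $t$, obtains $c^j$, computes a minimizer $x^j$ in $L(c^j,\nu,\hat\theta_{t,j})$, and passes $L(\cdot,\nu,\hat\theta_{t,j})$ to $\ALG_1$. It outputs a decision, a cost and a consumption:
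\[
c=\frac1n\sum_jc^j,\qquad \rho=\frac1n\sum_jq_{\hat\theta_{t,j}}(c^j,x^j),\qquad b=\frac1n\sum_jg_{\hat\theta_{t,j}}(c^j,x^j).
\]
For $n=\infty$ no learner is needed. The trial outputs a minimizer $c$ of $\hat L_t(\cdot,\nu)$, together with the expected cost and consumption under $\hat P_t$ of the minimizer in $L(c,\nu,\theta)$.

The next lemma says that the output of a trial is not optimistic at \emph{any} price, including prices far from $\nu$. This is why first-stage decisions can be fixed before the real prices are known.

\begin{lemma}\label{lem:trial}
Fix $\Sigma$, $\nu$, $t$ and $\lambda\in\Lambda$. The output of $\Trial(\Sigma,\nu,t)$ satisfies
\[
\E[L_t(c,\lambda)]\le\E[\rho+\ip\lambda b]+(1+\mu)w_t,
\]
where the expectation is over $\Theta_t$.
\end{lemma}

\begin{algorithm}[Paired Adversarial Learning]\label{alg:pal}
If $\eta>1/12$, take the null action in every period. Otherwise proceed as follows.
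\begin{enumerate}
\item \emph{Pairing.} Draw a uniformly random ordering $(s_1,t_1,\dots,s_K,t_K)$ of $[T]$. Let $A=\{t_1,\dots,t_K\}$ and $A'=\{s_1,\dots,s_K\}$.
\item \emph{Planning for $A$.} Start fresh copies of $\ALG_1$ and $\ALG_2$. For $k=1,\dots,K$, let $\Sigma_k$ be the state of $\ALG_1$ and $\nu_k$ the price of $\ALG_2$, and do the following.
\begin{enumerate}
\item Run $\Trial(\Sigma_k,\nu_k,t_k)$. Store its output as $(c_{t_k},\rho_{t_k},b_{t_k})$ and discard the state it reaches.
\item Run $\Trial(\Sigma_k,\nu_k,s_k)$. Let $r_k$ and $a_k$ be its cost and consumption, and let $\Sigma_{k+1}$ be the state it reaches. Pass $(a_k,\beta\one)$ to $\ALG_2$.
\end{enumerate}
\item \emph{Planning for $A'$.} Repeat step 2 with the roles of $s_k$ and $t_k$ exchanged.
\item \emph{Execution.} Start one fresh copy of $\ALG_2$ for $A$ and another for $A'$. In period $t=1,\dots,T$, take the stored decision $c_t$ and read the price $\lambda_t$ from the copy for the set containing $t$. After observing $\theta_t$, take a minimizer $x_t$ in $L(c_t,\lambda_t,\theta_t)$ and pass $(g_t,b_t)$ to that copy.
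\end{enumerate}
\end{algorithm}

For finite $n$ the algorithm solves $(2n+1)T$ second-stage problems, and it never solves a program that couples different periods.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, if $\ALG_1$ has regret $R(\cdot)$, then Algorithm~\ref{alg:pal} satisfies
\begin{equation}\label{eq:main}
\E[\ALG+2V]\le\OPT(u)+\frac{2R(u)}n+60\sqrt{\frac{T\ln(m+1)}\beta}+\frac{10W_T}\beta\qquad\text{for all }u\in\C^T.
\end{equation}
In particular, with the learner of Lemma~\ref{lem:tree}, each of $\Loss$, $\Reg$ and $\E[V]$ is at most
\begin{equation}\label{eq:E}
\mathcal E=\inf_{u\in\C^T}\bigg\{\OPT(u)-\OPT+132\,G\sqrt{\frac{F(F+D(u))\,T}{n}}\bigg\}+60\sqrt{\frac{T\ln(m+1)}\beta}+\frac{10W_T}\beta .
\end{equation}
For $n=\infty$, the same holds with the infimum replaced by $0$ and without Assumption~\ref{as:main}c.
\end{theorem}

\begin{proof}
If $\eta>1/12$, then $\ALG=V=0$, while the right side of \eqref{eq:main} is at least $-T+60\eta T>0$. So let $\eta\le1/12$. Fix a feasible plan with first stage $u$, and let $Q^*=\sum_tq_t^*$. We will twice use the following consequence of $e^{\eta\Psi(y)}\le1+\sum_ie^{\eta y_i}$ and Jensen's inequality: for a random vector $y$,
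\begin{equation}\label{eq:max}
\E[e^{\eta y_i}]\le1\ \text{ for all }i\in[m]\qquad\Longrightarrow\qquad \mu\,\E[\Psi(y)]\le\Delta .
\end{equation}
Steps 1 to 3 concern the set $A$. Write $\bar a=\sum_ka_k$, $\bar b=\sum_{t\in A}b_t$ and $\bar g=\sum_{t\in A}g_t$.

\medskip\noindent\emph{Step 1: the training run is nearly optimal.}
Define
\[
X_k=\frac1n\sum_{j=1}^nL(u_{s_k},\nu_k,\hat\theta_{s_k,j})-\ip{\nu_k}{\beta\one}.
\]
The trials of step 2(b) form a single run of $\ALG_1$, and $r_k+\ip{\nu_k}{a_k}$ is its average loss in the $k$th trial. Hence \eqref{eq:R} gives
\[
\sum_k\big(r_k+\ip{\nu_k}{a_k-\beta\one}\big)\le\sum_kX_k+\frac{R(u)}n .
\]
For $n=\infty$, replace the average in $X_k$ by $\hat L_{s_k}(u_{s_k},\nu_k)$. The inequality then holds term by term without $R(u)/n$, and the rest of the proof is unchanged. By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:p1}
\sum_kr_k+\mu\Psi(\gamma\bar a-\beta K\one)\le\sum_kX_k+\frac{R(u)}n+\Delta .
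\end{equation}

Let $\mathcal H_k$ be the $\sigma$-field generated by $s_1,\dots,s_{k-1}$ and their samples. It determines $\nu_k$. Given $\mathcal H_k$, the index $s_k$ is uniform on $U_k=[T]\setminus\{s_1,\dots,s_{k-1}\}$, and its samples are fresh draws from $\hat P_{s_k}$. By \eqref{eq:shift} and \eqref{eq:L},
\[
\hat L_t(u_t,\nu_k)\le q_t^*+\ip{\nu_k}{g_t^*}+(1+\mu)w_t .
\]
Since $\ip{\nu}{y}\le\mu\Psi(y)$ for $\nu\in\Lambda$, we get
\begin{equation}\label{eq:p2}
\E[X_k\mid\mathcal H_k]\le\frac1{|U_k|}\sum_{t\in U_k}\big(q_t^*+(1+\mu)w_t\big)+\mu\Psi\Big(\frac1{|U_k|}\sum_{t\in U_k}g_t^*-\beta\one\Big).
\end{equation}
The set $U_k$ is a uniformly random subset of $[T]$ of size $M=T-k+1\ge K$. So the first term in \eqref{eq:p2} has mean $(Q^*+(1+\mu)W_T)/T$.

For the second term we use Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a sum sampled without replacement is at most its expectation under sampling with replacement. The numbers $g^*_{t,i}$ lie in $[0,1]$ and have average at most $\beta$, so
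\[
\E\exp\Big(\eta\sum_{t\in U_k}g_{t,i}^*\Big)\le\big(1+(e^\eta-1)\beta\big)^M\le e^{\eta(1+\eta)\beta M}.
\]
Apply \eqref{eq:max} to $\sum_{t\in U_k}g_t^*-(1+\eta)\beta M\one$ and divide by $M$. The second term in \eqref{eq:p2} therefore has mean at most $\mu\eta\beta+\Delta/K=3\Delta/(2K)$. Summing over $k$ in \eqref{eq:p1} gives
\begin{equation}\label{eq:s1}
\E\Big[\sum_kr_k+\mu\Psi(\gamma\bar a-\beta K\one)\Big]\le\frac{Q^*+(1+\mu)W_T}2+\frac{R(u)}n+\frac52\Delta .
\end{equation}

\medskip\noindent\emph{Step 2: the stored outputs are as good as the training run.}
Condition on all the samples, on the first $k-1$ ordered pairs, and on the unordered pair $\{s_k,t_k\}$. This fixes $\Sigma_k$, $\nu_k$ and the outputs of the trials on both members of the pair. A fair coin decides which member is $s_k$. Therefore $\rho_{t_k}-r_k$ has conditional mean zero.

Fix $i\in[m]$. Under the same conditioning, $z=a_{k,i}+b_{t_k,i}$ is fixed, and $b_{t_k,i}-a_{k,i}$ equals $y$ or $-y$ with equal probability, for a fixed $y$ with $y^2\le z$. The conditional mean of $\exp\big(\eta[(1-\eta)b_{t_k,i}-(1+\eta)a_{k,i}]\big)$ is thus
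\[
\cosh(\eta y)\,e^{-\eta^2z}\le e^{\eta^2(y^2/2-z)}\le1 .
\]
Iterating over $k$ shows that \eqref{eq:max} applies to $(1-\eta)\bar b-(1+\eta)\bar a=(1+\eta)(\gamma\bar b-\bar a)$. Hence
\begin{equation}\label{eq:s2}
\E\Big[\sum_{t\in A}\rho_t-\sum_kr_k+\mu\Psi(\gamma\bar b-\bar a)\Big]\le\Delta .
\end{equation}

\medskip\noindent\emph{Step 3: the execution tracks the stored outputs.}
For $t\in A$ let
\[
Y_t=q_t+\ip{\lambda_t}{g_t}-\rho_t-\ip{\lambda_t}{b_t}-(1+\mu)w_t .
\]
By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:p3}
\sum_{t\in A}(q_t-\rho_t)+\mu\Psi(\gamma\bar g-\bar b)\le\sum_{t\in A}Y_t+(1+\mu)\sum_{t\in A}w_t+\Delta .
\end{equation}
Condition on the ordering and on the samples of all periods in $A'$. This fixes every $(\Sigma_k,\nu_k)$, because the states reached in step 2(a) were discarded. So for $t\in A$, the triple $(c_t,\rho_t,b_t)$ is a function of $\Theta_t$ alone.

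Fix $t\in A$, and condition further on $(\Theta_\tau,\theta_\tau)$ for all $\tau\in A$ with $\tau<t$. This fixes $\lambda_t$, because the copy of $\ALG_2$ for $A$ receives input only in periods of $A$. The variables $\Theta_t$ and $\theta_t$ remain independent with their original laws. Hence $q_t+\ip{\lambda_t}{g_t}=L(c_t,\lambda_t,\theta_t)$ has the same conditional mean as $L_t(c_t,\lambda_t)$. By Lemma~\ref{lem:trial}, $Y_t$ has conditional mean at most zero. Each period lies in $A$ with probability $1/2$, so
\begin{equation}\label{eq:s3}
\E\Big[\sum_{t\in A}(q_t-\rho_t)+\mu\Psi(\gamma\bar g-\bar b)\Big]\le\frac{(1+\mu)W_T}2+\Delta .
\end{equation}

\medskip\noindent\emph{Step 4: combining the bounds.}
We have
\[
\gamma^3\bar g-\beta K\one=\gamma^2(\gamma\bar g-\bar b)+\gamma(\gamma\bar b-\bar a)+(\gamma\bar a-\beta K\one).
\]
Since $0<\gamma\le1$, adding \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} gives
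\[
\E\Big[\sum_{t\in A}q_t+\mu\Psi(\gamma^3\bar g-\beta K\one)\Big]\le\frac{Q^*}2+(1+\mu)W_T+\frac{R(u)}n+\frac92\Delta .
\]
The ordering $(t_1,s_1,\dots,t_K,s_K)$ is also uniform, so the same bound holds for $A'$. Adding the two expectations, which requires no independence between the two sets, we obtain
\[
\E\Big[\ALG+\mu\Psi\Big(\gamma^3\sum_{t=1}^Tg_t-\beta T\one\Big)\Big]\le Q^*+2(1+\mu)W_T+\frac{2R(u)}n+9\Delta .
\]
Finally, $\gamma^3\ge1-6\eta\ge1/2$, so on every sample path
\[
\mu\Psi\Big(\gamma^3\sum_tg_t-\beta T\one\Big)\ge\mu\gamma^3\beta V-\mu(1-\gamma^3)\beta T\ge2V-6\Delta .
\]
Now $15\Delta=60\sqrt{T\ell/\beta}$ and $2(1+\mu)\le10/\beta$. Taking the infimum over feasible plans with first stage $u$ proves \eqref{eq:main}. Lemmas~\ref{lem:bench} and~\ref{lem:tree} then give \eqref{eq:E}.
\end{proof}

\begin{corollary}\label{cor:S}
Suppose that $P_t$ is constant on each of $S$ intervals that partition $[T]$, as is always true for $S=T$. Without knowing $S$ or the intervals, Algorithm~\ref{alg:pal} achieves
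\[
\Loss\le\mathcal E\le60\sqrt{\frac{T\ln(m+1)}\beta}+\frac{10W_T}\beta+132\,GF\sqrt{\frac{ST}n}.
\]
\end{corollary}

Hence the guarantee for complete predictions is attained, up to a constant factor, as soon as
\[
n\ge n^*:=\frac{\beta\,G^2F^2S}{\ln(m+1)} .
\]
Conversely, let $\beta\le1/3$, and suppose that a policy has regret at most $C\sqrt{T\ell/\beta}<T/70$ on all such instances with $W_T=0$. Then Theorem~\ref{thm:lower}(a) forces $n\ge n^*/(70C)^2$. The number of samples per period asked for by Jiang (2023) is therefore $\Theta(\max\{1,n^*\})$.

\section{Improvement to Exact Feasibility}\label{sec:feas}

Like Theorem 5 of Jiang (2023), Theorem~\ref{thm:main} allows a small violation. We now determine when it can be avoided.

\begin{theorem}\label{thm:feas}
\begin{itemize}
\item[(a)] Suppose that a number $\bar{\mathcal E}\ge\mathcal E$ is known. There is a policy with $V=0$ on every sample path and
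\[
\Reg\le2\bar{\mathcal E}+O\big(\beta^{-1}\sqrt{T\ln(mT)}\big).
\]
\item[(b)] Without a bound on $W_T$, no policy that always has $V=0$ can guarantee regret $o(T)+O(W_T)$. This holds even for $m=1$, $\beta=1/2$, $\C=\{0\}$ and $n=\infty$.
\end{itemize}
\end{theorem}

Any known bound $\bar W\ge W_T$ supplies a value of $\bar{\mathcal E}$, through Corollary~\ref{cor:S} with $S=T$. With complete predictions and constant $\beta$, this gives an exactly feasible policy with regret $O(\sqrt{T\ln(mT)}+\bar W)$.

\section{Summary}

We determined how the regret of constrained online two-stage stochastic optimization depends on the number of samples behind the predictions. The cost of sampling is a single additive term, governed by the movement of the optimal first-stage decisions. One algorithm attains the resulting rate without knowing this movement or the prediction error, and it commits to all first-stage decisions in advance. We do not know whether the additional logarithmic factor for exact feasibility is necessary.

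\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Agrawal, S., N. R. Devanur (2015). Fast algorithms for online stochastic convex programming. \emph{SODA}.
\item Balseiro, S. R., R. Kumar, V. Mirrokni, B. Sivan, D. Wang (2023). Robust budget pacing with a single sample. \emph{ICML}.
\item Besbes, O., Y. Gur, A. Zeevi (2015). Non-stationary stochastic optimization. \emph{Operations Research} 63.
\item Cesa-Bianchi, N., A. Conconi, C. Gentile (2004). On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory} 50.
\item Cesa-Bianchi, N., Y. Mansour, G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66.
\item Chernozhukov, V., et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
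\item Cutkosky, A., F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}.
\item Faw, M., S. Singla, Y. Wang (2026). Online allocation using few samples. arXiv:2609.17343.
\item Feng, Y., J. Jiang, Y. Wang (2026). Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114.
\item Gaillard, P., S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. \emph{COLT}.
\item Ghuge, R., S. Singla, Y. Wang (2025). Single-sample and robust online resource allocation. arXiv:2505.02963.
\item Gupta, A., M. Molinaro (2016). How the experts algorithm can help solve LPs online. \emph{Mathematics of Operations Research} 41.
\item Hazan, E., A. Agarwal, S. Kale (2007). Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.
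\item Hu, P., J. Jiang, G. Lyu, H. Su (2024). Constrained online two-stage stochastic optimization: Algorithm with (and without) predictions. arXiv:2401.01077.
\item Jiang, J. (2023). Constrained online two-stage stochastic optimization: Near optimal algorithms via adversarial learning. arXiv:2302.00997.
\item Jiang, J., X. Li, J. Zhang (2020). Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961.
\item Liautaud, P., P. Gaillard, O. Wintenberger (2025). Minimax-optimal and locally-adaptive online nonparametric regression. \emph{ALT}.
\item McMahan, H. B., F. Orabona (2014). Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. \emph{COLT}.
\item Stradi, F. E., M. Castiglioni, A. Marchesi, N. Gatti, C. Kroer (2025). No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244.
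\item Xu, H., O. Shen, P. Glynn, Y. Ye, P. Jaillet (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
\item Zhang, L., S. Lu, Z.-H. Zhou (2018). Adaptive online learning in dynamic environments. \emph{NeurIPS}.
\item Zhang, Z., A. Cutkosky, I. Ch.\ Paschalidis (2023). Unconstrained dynamic regret via sparse coding. arXiv:2301.13349.
\end{list}}

\appendix

\section{Extensions}

Inequality \eqref{eq:main} holds for any $\ALG_1$, so further structure in the first stage reduces the number of samples needed.

\paragraph{Seasonal demand.}
Lemma~\ref{lem:tree} allows the labels to arrive in any order. We may therefore relabel the periods by any permutation fixed in advance and measure $D(u)$ in the new order. If $P_t$ is periodic with a known cycle length $S$, sorting the periods by their phase gives the bound of Corollary~\ref{cor:S} with this $S$.

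\paragraph{Strongly convex first-stage cost.}
If $p$ is $\sigma$-strongly convex, then so is $L(\cdot,\lambda,\theta)$. On at most $n$ such functions with subgradients bounded by $G$, online gradient descent has regret at most $G^2(1+\ln n)/(2\sigma)$ (Hazan et al.\ 2007, Theorem 1). Running one copy per label gives $2R(u)/n\le G^2T(1+\ln n)/(\sigma n)$. Thus $O(\sqrt T\log T)$ samples per period suffice for arbitrary $(P_t)$.

\section{Regret Bounds for Adversarial Learning}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The claim is trivial if $FG=0$. Otherwise rescale so that $F=G=1$. All norms are Euclidean, and every point of $\C$ has norm at most $1$ because $0\in\C$. Let $h_r$ be a subgradient of $\phi_r$ at $c^r$ with $\|h_r\|\le1$. By convexity it suffices to bound $\sum_r\ip{h_r}{c^r-u_{\tau_r}}$.

\medskip\noindent\emph{A single node.}
A node has parameters $N$ and $\kappa>0$, and receives at most $N$ vectors of norm at most $1$. Suppose that it has received $i<N$ vectors, with sum $z$. It sets $\Phi=\|z\|^2+5(N-i)$ and outputs $y=-4\kappa\Phi z$. Let $h$ be the next vector and $e=5-\|h\|^2\in[4,5]$. The new value of $\Phi$ is $\Phi'=\Phi+2\ip zh-e$, and
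\[
(2\ip zh-e)^2\le8\|z\|^2+2e^2\le2e(\|z\|^2+5)\le2e\Phi .
\]
Hence $\Phi'^2-\Phi^2\le4\Phi\ip zh$, that is, $\ip hy\le\kappa(\Phi^2-\Phi'^2)$. Sum this over the rounds of the node, and let $z$ now be the final sum. Initially $\Phi=5N$, and finally $\Phi\ge\|z\|^2$. So for every vector $v$,
\begin{equation}\label{eq:node}
\sum\ip h{y-v}\le25\kappa N^2+\|v\|\|z\|-\kappa\|z\|^4\le25\kappa N^2+\tfrac12\kappa^{-1/3}\|v\|^{4/3}.
\end{equation}
The last step maximizes over $\|z\|$ and uses $\frac34\cdot4^{-1/3}<\frac12$.

\medskip\noindent\emph{A tree of nodes.}
Let $J=\lceil\log_2T\rceil$, and extend $u$ to $[2^J]$ by repeating $u_T$. The dyadic intervals of depth $j$ partition $[2^J]$ into $2^j$ equal parts. For each $k\in\{0,\dots,J\}$, tree $k$ has one node for every dyadic interval of every depth $j\in\{k,\dots,J\}$, with parameters
\[
N_j=n2^{J-j},\qquad \kappa_j=\tfrac1{64}\,N_j^{-3/2}\,2^{-3(j-k)/4}.
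\]
In round $r$, the tree adds the outputs of the nodes whose intervals contain $\tau_r$. Call the sum $y_r$. The tree proposes the Euclidean projection $c^{r,k}$ of $y_r$ onto $\C$. Let $e_r$ be the unit vector in the direction $y_r-c^{r,k}$, or $0$ if $y_r\in\C$. The same nodes then receive $\tilde h_r=(h_r+e_r)/2$. A node of depth $j$ receives at most $N_j$ vectors, since each label appears at most $n$ times.

For $v\in\C$, the projection property gives $\ip{e_r}{y_r-v}\ge\|y_r-c^{r,k}\|$. Therefore
\begin{equation}\label{eq:proj}
\ip{h_r}{c^{r,k}-v}\le\ip{h_r}{y_r-v}+\|y_r-c^{r,k}\|\le2\ip{\tilde h_r}{y_r-v}.
\end{equation}

Let $k\ge0$ be the least integer with $2^k\ge D(u)$. Then $k\le J$ and $2^k\le2(1+D(u))$. For an interval $I$ of depth $k$, set $v_I=u_{\min I}$. For a deeper interval $I$ with parent $I'$, set $v_I=u_{\min I}-u_{\min I'}$. Then $u_t=\sum_{I\ni t}v_I$ and $\|v_I\|\le1$. At every depth $j\ge k$,
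\[
\sum_{I\text{ of depth }j}\|v_I\|^{4/3}\le\sum_{I\text{ of depth }j}\|v_I\|\le2^k .
\]
For $j=k$ this holds because there are $2^k$ intervals. For $j>k$, a left child has $v_I=0$, and for a right child $\|v_I\|$ is at most the path length of $u$ inside the parent, so the sum is at most $D(u)$.

Apply \eqref{eq:node} to each node of tree $k$ with comparator $v_I$. This gives
\begin{align*}
\sum_r\ip{\tilde h_r}{y_r-u_{\tau_r}}&\le\sum_{j=k}^J\Big(2^j\cdot25\kappa_jN_j^2+\tfrac12\kappa_j^{-1/3}2^k\Big)\\
&=\Big(\frac{25}{64}+2\Big)\sqrt{n2^{J+k}}\sum_{j=k}^J2^{-(j-k)/4}\le16\sqrt{n2^{J+k}} .
\end{align*}
By \eqref{eq:proj} and $2^{J+k}\le4T(1+D(u))$,
\begin{equation}\label{eq:treek}
\sum_r\ip{h_r}{c^{r,k}-u_{\tau_r}}\le64\sqrt{nT(1+D(u))}.
\end{equation}

\medskip\noindent\emph{Aggregation.}
The learner runs all $J+1$ trees. It plays the weighted average $c^r$ of their proposals, where tree $k'$ has weight
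\[
2^{-k'-1}\exp\Big(-\epsilon\sum_{r'<r}\ip{h_{r'}}{c^{r',k'}}\Big),\qquad\epsilon=(nT)^{-1/2}.
\]
The losses $\ip{h_r}{c^{r,k'}}$ lie in $[-1,1]$. By Hoeffding's lemma, the logarithm of the total weight increases by at most $-\epsilon\ip{h_r}{c^r}+\epsilon^2/2$ in round $r$. The total weight starts below $1$, it is always at least the weight of tree $k$, and there are at most $nT$ rounds. Hence
\[
\sum_r\ip{h_r}{c^r-c^{r,k}}\le\big((k+1)\ln2+\tfrac12\big)\sqrt{nT}\le\sqrt{2^{k+1}nT}\le2\sqrt{nT(1+D(u))}.
\]
Adding \eqref{eq:treek} and undoing the scaling proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
Let $Z=1+\sum_i\omega_i$. It starts at $m+1$, and round $k$ multiplies it by $1+\eta\ip{\lambda_k}{a_k-b_k}/\mu$. So its final value satisfies
\[
\ln Z\le\ell+\frac\eta\mu\sum_k\ip{\lambda_k}{a_k-b_k}.
\]
We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(a-b)^2\le a+b$ for $a,b\in[0,1]$. Thus the final weights satisfy
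\[
\ln\omega_i\ge\eta\sum_k\big((1-\eta)a_{k,i}-(1+\eta)b_{k,i}\big)=\eta(1+\eta)\sum_k(\gamma a_{k,i}-b_{k,i}).
\]
Since $\ln Z\ge\max\{0,\max_i\ln\omega_i\}$, we get $\ln Z\ge\eta\,\Psi(\gamma\sum_ka_k-\sum_kb_k)$. Combine the two bounds on $\ln Z$ and multiply by $\mu/\eta$.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Given a plan, let $v=\beta^{-1}\Psi(\sum_tg_t^*-\beta T\one)$ and $\alpha=T/(T+v)$. Multiply all its decisions by $\alpha$. By convexity and the properties of the null action, the result is a plan with consumption at most $\alpha\sum_tg_t^*\le\beta T\one$ and cost at most $\alpha\sum_tq_t^*$. Since $\OPT\ge-T$,
\[
\sum_tq_t^*\ge(1+v/T)\,\OPT\ge\OPT-v .
\]
For an online policy, $c_t$ is independent of $\theta_t$. Hence $u_t=\E[c_t]$ and $x_t^*(\theta)=\E[x_t\mid\theta_t=\theta]$ define a plan. By Jensen's inequality, its cost is at most $\E[\ALG]$ and its value of $v$ is at most $\E[V]$. This gives $\Reg\ge-\E[V]$.
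\end{proof}

\section{Missing Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).}
Let $d=\lceil G^2F^2\rceil$, $a=F/\sqrt d$ and $\C=[0,a]^d$. A type is a pair $\theta=(j,y)\in[d]\times\{0,1\}$. Set
\[
p(c)=\frac G{2d}\sum_{j=1}^dc_j,\qquad \K(\theta,c)=\{x:0\le x\le c\},\qquad f_{(j,y)}(x)=-Gyx_j,\qquad g\equiv0 .
\]
Costs are bounded in absolute value by $Ga\le1$. The function $L(c,\lambda,(j,y))=p(c)-Gyc_j$ has gradient norm at most $G$. So Assumption~\ref{as:main} holds.

Split $[T]$ into $S$ intervals of length at most $2T/S$, and draw independent uniform signs $\sigma_{l,j}$ for $l\in[S]$ and $j\in[d]$. In interval $l$, let $j$ be uniform and let $y$ be Bernoulli with mean $\frac12+\epsilon\sigma_{l,j}$, where
\[
\epsilon=\tfrac1{12}\min\big\{1,\sqrt{Sd/(nT)}\big\}.
\]
Take $\hat P_t=P_t$. Under the best second stage, the expected cost of $c$ in interval $l$ is $-\frac{G\epsilon}d\sum_j\sigma_{l,j}c_j$. It is minimized at $u_{t,j}=a(1+\sigma_{l,j})/2$, and a policy that knows the signs attains $\OPT$. For any policy,
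\[
\Reg\ge\frac{G\epsilon}d\sum_{t,j}\E|c_{t,j}-u_{t,j}| .
\]
Flipping one sign affects at most $(n+1)\cdot2T/S\le4nT/S$ of the independent samples and types. Each of them contributes Kullback--Leibler divergence
\[
\frac{2\epsilon}d\ln\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16\epsilon^2}d .
\]
The total is at most $64/144<1/2$, so by Pinsker's inequality the two laws of the data are within total variation distance $1/2$. Averaged over the signs, $\E|c_{t,j}-u_{t,j}|$ is therefore at least $\frac a2(1-\frac12)=a/4$. Some choice of signs thus gives
\[
\Reg\ge\frac{Ga\epsilon T}4=\frac1{48}\min\big\{GaT,\ GF\sqrt{ST/n}\big\}.
\]
If $GF\le1$, then $GaT=GFT\ge GF\sqrt{ST/n}$. Otherwise $Ga\ge1/\sqrt2$. The claim follows because $48\sqrt2<70$.

\medskip
In parts (b) and (c) we take $\C=\{0\}$, $x\in[0,1]$ and cost $-x$.

\medskip\noindent\emph{Part (b).}
Split $[T]$ into $k$ intervals $I_1,\dots,I_k$ of length $H=T/k$. Choose disjoint sets $M_1,\dots,M_k\subset[m]$ of size $m'=\lfloor m/k\rfloor$, and note that $(m'+1)^2\ge m+1$. In period $t\in I_l$, the consumption of each $i\in M_l$ is $2\beta k\,y_{t,i}\,x$, where the $y_{t,i}$ are independent fair bits. All other consumptions are zero, and $\hat P_t=P_t$. The plan $x\equiv1$ is feasible, so $\OPT=-T$.

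For any policy and any $i\in M_l$, the definition of $V$ gives $\sum_{t\in I_l}y_{t,i}x_t\le H/2+V/(2k)$. Since $1-x_t\ge y_{t,i}(1-x_t)\ge0$,
\[
\sum_{t\in I_l}(1-x_t)+\frac V{2k}\ge\max_{i\in M_l}\Big(\sum_{t\in I_l}y_{t,i}-\frac H2\Big)^+ .
\]
Divide the mean of the right side by $\sqrt H$ and let $H\to\infty$. By the central limit theorem and bounded second moments, the limit is $\frac12\E\max\{0,\xi_1,\dots,\xi_{m'}\}$ for independent standard normal variables $\xi_i$. This is at least an absolute constant times $\sqrt{\ln(m'+1)}$. Summing over $l$ gives $\Reg+\E[V]/2\ge c_0\,k\sqrt{H\ln(m+1)}$ for large $H$, as claimed.

\medskip\noindent\emph{Part (c).}
Let $H=T/2$ and $\delta=W/(\beta T)\le1/2$. Only one constraint is used, and all types are deterministic. The predicted consumption is $2\beta x$ in every period. The true consumption is $2\beta x$ in the first half, and $2\beta(1\pm\delta)x\le1$ in the second half under scenario $\pm$. In both scenarios $W_T\le W$, and a policy that knows the scenario attains $\OPT$.

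Let $X$ and $Y$ be the sums of $x_t$ over the two halves. The law of $X$ is the same in both scenarios, and $X+(1\pm\delta)Y\le H+V/2$. In scenario $+$, the choice $(X,Y)=(H,0)$ is feasible, whereas the policy has
\[
X+Y\le H-\tfrac{2\delta}3(H-X)+V/2 .
\]
In scenario $-$, the choice $(X,Y)=(\delta H,H)$ is feasible, whereas the policy has
\[
X+Y\le H+2\delta(H-X)+V .
\]
Hence $\Loss_+\ge\frac{2\delta}3(H-\E X)$ and $\Loss_-\ge\delta H-2\delta(H-\E X)$. So $3\Loss_++\Loss_-\ge\delta H$, and one of the two losses is at least $\delta H/4=W/(8\beta)$.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
Since $x^j\in\K(\hat\theta_{t,j},c^j)$, we have $\rho+\ip\lambda b\ge\frac1n\sum_jL(c^j,\lambda,\hat\theta_{t,j})$. The point $c^j$ depends only on the first $j-1$ samples. Using this and then convexity,
\[
\E[\rho+\ip\lambda b]\ge\frac1n\sum_j\E[\hat L_t(c^j,\lambda)]\ge\E[\hat L_t(c,\lambda)].
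\]
For $n=\infty$, the inequality $\rho+\ip\lambda b\ge\hat L_t(c,\lambda)$ follows directly from \eqref{eq:L}. In both cases \eqref{eq:shift} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:S}]
Take any feasible plan, and replace $u_t$ and $x_t^*(\cdot)$ by their averages over the interval containing $t$. The distribution is constant on each interval, so by convexity the new plan is feasible and costs no more. Its first stage has path length at most $(S-1)F$. Hence the infimum in \eqref{eq:E} is at most $132\,GF\sqrt{ST/n}$.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:feas}}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
\emph{Part (a).}
Let $\zeta=\beta^{-1}\sqrt{T\ln(mT)}$. We first show that, for an absolute constant $C_0$, Algorithm~\ref{alg:pal} satisfies
\begin{equation}\label{eq:whp}
\mathbb P(V>\mathcal E+C_0\zeta)\le1/T .
\end{equation}
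We may assume $\eta\le1/12$. Fix a feasible plan that attains the infimum in \eqref{eq:E} to within $1$, and use the notation of the proof of Theorem~\ref{thm:main}. Under the conditionings in Steps 1 to 3 of that proof, each of
\[
\sum_k\big(X_k-\E[X_k\mid\mathcal H_k]\big),\qquad\sum_k(\rho_{t_k}-r_k),\qquad\mu\sum_k(b_{t_k,i}-a_{k,i}),\qquad\sum_{t\in A}Y_t
\]
is a supermartingale with $K$ increments of size $O(\mu)$. By Azuma's inequality, each is at most $O(\zeta)$ except with probability $(mT)^{-10}$.

Hoeffding's inequality also holds for sampling without replacement. So, with the same failure probability, the average over $U_k$ of $q_t^*+(1+\mu)w_t$, or of $\mu g^*_{t,i}$, exceeds the average over $[T]$ by at most $O(\zeta/T)$.

Suppose that all these bounds hold, for both $A$ and $A'$. Insert them into \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:p3}. Since $\Psi(\gamma\bar b-\bar a)\le\Psi(\bar b-\bar a)$, they also bound the random variable in \eqref{eq:s2} by $O(\zeta)$. The algebra of Step 4 holds on every sample path, so
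\begin{equation}\label{eq:up}
\ALG+2V\le\OPT+\mathcal E+O(\zeta).
\end{equation}

For a bound in the other direction, let $\mathcal F_t$ be generated by the ordering, the samples and $\theta_1,\dots,\theta_{t-1}$. Given $\mathcal F_t$, the decision $c_t$ is fixed and $x_t$ is a function of $\theta_t$. On each sample path these decisions and functions form a plan, with expected costs $\E[q_t\mid\mathcal F_t]$ and expected consumptions $\E[g_t\mid\mathcal F_t]$. Apply Lemma~\ref{lem:bench} to this plan, and Azuma's inequality to the $m+1$ martingales formed by the differences between realized and conditional values. Except with probability $(m+1)(mT)^{-10}$, this gives
\[
\ALG+V\ge\OPT-O(\zeta).
\]
Subtract this from \eqref{eq:up}. There are at most $(m+1)(T+3)+4\le7mT$ failure events, so a union bound proves \eqref{eq:whp}.

Now let $\bar V=\bar{\mathcal E}+C_0\zeta$ and $\alpha=\max\{0,\,1-(\bar V+1/\beta)/T\}$. The new policy simulates Algorithm~\ref{alg:pal} on the observed types. It takes the scaled decisions $(\alpha c_t,\alpha x_t)$ as long as every constraint has at least one unit of capacity left, and the null action otherwise. A period consumes at most one unit of each constraint, so this policy is always feasible.

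Suppose that $\alpha>0$ and that the simulation has $V\le\bar V$. By convexity, the scaled decisions consume at most $\alpha\beta(T+\bar V)\le\beta T-1$ of each constraint, so the null action is never forced. The cost is then at most
\[
\alpha\,\ALG\le\ALG+(1-\alpha)T\le\ALG+\bar V+1/\beta .
\]
The same bound holds if $\alpha=0$. On the remaining event, which has probability at most $1/T$, the cost is at most $\ALG+2T$. The regret is therefore at most $\mathcal E+\bar V+1/\beta+2\le2\bar{\mathcal E}+O(\zeta)$.

\medskip\noindent\emph{Part (b).}
Let $x\in[0,1]$ and let the cost be $-x$. The predicted consumption is $x$ in the first half of the horizon and $0$ in the second half. Let $X=\sum_{t\le T/2}x_t$. When the prediction is exact, $\OPT=-T$, so the regret $R_0$ on this instance is at least $T/2-\E X\ge0$.

Suppose that $R_0=o(T)$, and let $W=2R_0+1$, which is at most $T/2$ for large $T$. Change the true consumption in the second half to $(2W/T)x$. Then $W_T\le W$, and the law of $X$ is unchanged. Reserving $W$ units for the second half gives cost $-(T-W)$. A feasible policy, however, has expected cost at least
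\[
-\frac T2-\frac T{2W}\Big(\frac T2-\E X\Big)\ge-\frac{3T}4 .
\]
Its regret is at least $T/4-W=\Omega(T)$, although $W_T=o(T)$.
\end{proof}

\end{document}
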